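# The price of the martingale property in estimating equations for longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymptotically optimal estimating equation of Balan, Dumitrescu and Schiopu-Kratina weights each individual using a correlation matrix estimated from the preceding individuals only, which makes the estimating function a martingale. We determine how much information this restriction costs. For $n$ individuals with $m$ Gaussian measurements each, weights computed from the whole sample lose the information of exactly $m+1$ individuals. We prove finite-sample bounds for the minimax loss over all martingale transforms of the residuals. When $m$ is large relative to the number of regression parameters, this loss is $(1+o(1))\,m\{1+\log(n/m)\}$ individuals. If $m/n\to\gamma$, the best efficiency is therefore $1-\gamma+\gamma\log\gamma$, against $1-\gamma$ for the whole-sample weights. In the second part, $m$ is fixed and the responses need not be Gaussian. We prove a lower bound of order $\log n$ at almost every value of the nuisance parameter, and construct an equation which attains its constant.

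## 1 Introduction

### 1.1 Background

In a longitudinal study, each of $n$ individuals is measured on $m$ occasions, and the mean response depends on covariates through a parameter $\beta\in\mathbb R^p$. The method of [10] estimates $\beta$ by solving
$$\sum_{i=1}^n Z_i(\beta)^TW\varepsilon_i(\beta)=0,$$
where $Z_i$ and $\varepsilon_i$ are the standardized covariates and residuals of individual $i$. The best weight $W$ is the inverse of the true correlation matrix $R$, which is unknown. Non-random weights are studied in [18], and weights estimated from the whole sample in [3] and [9].

The authors of [2] proposed the estimating function
$$g_n^*(\beta)=\sum_{i} Z_i(\beta)^T\mathcal R^*_{i-1}(\beta)^{-1}\varepsilon_i(\beta),\qquad \mathcal R_k^*(\beta)=\frac1k\sum_{l=1}^k\varepsilon_l(\beta)\varepsilon_l(\beta)^T.\tag{1}$$
It belongs to a class $\mathcal H_n$ of martingale transforms, whose members remain unbiased when the residuals are only martingale differences. Theorem 3.9 of [2] gives conditions under which such a function is asymptotically optimal in the sense of [7]. Stochastic covariates are treated in [5] and [6]. Asymptotic optimality is a first-order property: for fixed $m$, the fraction of information lost tends to zero.

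Finer results exist for neighbouring problems. The loss caused by one Wishart-distributed weight matrix is computed in [12] and [13], and second-order expansions for generalized least squares are given in [15]. Exact minimax risks for random-design regression appear in [11]. In sequential coding and prediction, estimation errors accumulate to a multiple of $\log n$, and [14] shows that this is unavoidable at almost every parameter. An accumulated excess variance is also studied in adaptive experiments, under the name of Neyman regret (see e.g. [4]).

### 1.2 Our contribution

The individuals of a longitudinal study are usually all available at once, so using $\mathcal R^*_{i-1}$ rather than $\mathcal R^*_n$ in (1) is a choice. We ask what this choice costs, and whether another member of $\mathcal H_n$ can avoid the cost. We know of no earlier lower bound for the loss in this class when $R$ is unknown.

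We use the information criterion of [2] and [7], and count the loss in individuals, in the spirit of [8]. All our statements concern this criterion, not the moments of the roots.

Our first result (Theorem 3.2) holds for every sample size and every design, with Gaussian residuals. Roughly, it says that the $i$-th individual must give up the fraction $\min(1,m/i)$ of its information in the worst case, and that a damped version of (1) gives up no more. When $m$ is proportional to $n$, this is a first-order loss. For $m/n\to1/5$ and fixed $p$, the best martingale equation guarantees 48% of the information, while the whole-sample equation retains 80%.

Our second result (Theorems 4.2 and 4.3) concerns fixed $m$ and a regular parametric model for the dependence. It identifies the smallest possible coefficient of $\log n$ in the loss. In the Gaussian case, (1) loses $(m+1+o(1))\log n$ individuals, and this is never optimal.

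The information is not a sum of individual losses, since it is unchanged when the estimating function is multiplied by an invertible matrix, even one depending on $R$. Bounds for cumulative prediction loss therefore do not apply directly. We reduce the problem to the estimation of a subspace. In Section 3 we then use the leverage-score identity of [11]. The almost-everywhere formulation in Section 4 follows [14].

Section 2 describes the model and the reduction. Sections 3 and 4 contain the two results, and Appendices A–E contain the technical proofs.

## 2 The Model and the Deficiency

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The column space of $A$ is $\mathrm{col}(A)$, and $A\le B$ means that $B-A$ is non-negative definite. The letter $C$ denotes a constant which may change between occurrences.

Let $y_i\in\mathbb R^m$ be the response of individual $i$, let $X_i$ be a non-random $m\times p$ matrix with rows $x_{ij}^T$, and let $\mathcal F_i=\sigma(y_1,\dots,y_i)$. Let $\mu$ be twice continuously differentiable with $\mu'>0$. Put $\mu_i=(\mu(x_{ij}^T\beta))_{j\le m}$, $A_i=\mathrm{diag}(\mu'(x_{ij}^T\beta))_{j\le m}$, and
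$$Z_i=A_i^{1/2}X_i,\qquad \varepsilon_i=A_i^{-1/2}(y_i-\mu_i).$$
The true value of $\beta$ is fixed and omitted from the notation. We assume that $\sum_{i\le n}Z_i^TZ_i$ is non-singular, and use the model of [2] with a common correlation matrix:
$$E(\varepsilon_i\mid\mathcal F_{i-1})=0,\qquad E(\varepsilon_i\varepsilon_i^T\mid\mathcal F_{i-1})=R.\tag{2}$$
Throughout, $R$ is non-random and positive definite, with unit diagonal.

The class $\mathcal H_n$ consists of the functions $q_n=\sum_{i\le n}C_i\varepsilon_i$, where $C_i$ is an $\mathcal F_{i-1}$-measurable, square integrable $p\times m$ matrix. The information of $q_n$ is $\mathcal E[q_n]=H_n^TM_n^{-1}H_n$, where $H_n=-E[\partial q_n/\partial\beta^T]$ and $M_n=\mathrm{Cov}(q_n)$. By relation (24) of [2] and the martingale property,
$$H_n=\sum_{i=1}^nE[C_i]Z_i,\qquad M_n=\sum_{i=1}^nE[C_iRC_i^T].\tag{3}$$
Within $\mathcal H_n$ we take (3) as the definition, so no smoothness in $\beta$ is needed. If $M_n$ is singular, we use its generalized inverse.

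The choice $C_i=Z_i^TR^{-1}$ gives the maximal information $\overline M_n=\sum_{i\le n}Z_i^TR^{-1}Z_i$, but requires knowledge of $R$.

**Definition 2.1** *A function $q_n\in\mathcal H_n$ is **feasible** if each $C_i$ is a Borel function of $y_1,\dots,y_{i-1}$ which does not depend on the unknown law of the residuals. It may depend on $\beta$, $n$ and all the covariates. The **loss matrix** and the **deficiency** of an estimating function are*
$$L_n=\overline M_n-\mathcal E[q_n],\qquad \mathrm{def}(q_n,R)=\frac np\,\mathrm{tr}(\overline M_n^{-1}L_n).$$
*Its **efficiency** is $1-\mathrm{def}(q_n,R)/n$.*

For example, if all the $Z_i$ are equal, discarding $k$ individuals from the optimal equation gives deficiency $k$. In general, individual $i$ counts according to its leverage
$$h_i(R)=\frac np\,\mathrm{tr}(\overline M_n^{-1}Z_i^TR^{-1}Z_i),\qquad \sum_{i=1}^nh_i(R)=n.$$

**Lemma 2.2** *Let $q_n\in\mathcal H_n$ and $R=FF^T$, with $F$ square. For every $a\in\mathbb R^p$,*
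$$a^TL_na=\min_{b\in\mathbb R^p}\sum_{i=1}^nE\|F^{-1}Z_ia-F^TC_i^Tb\|^2.$$
*Consequently, for disjoint subsets $I_1,I_2,\dots$ of $\{1,\dots,n\}$,*
$$a^TL_na\ge\sum_jE\Big[\min_b\sum_{i\in I_j}\|F^{-1}Z_ia-F^TC_i^Tb\|^2\Big].\tag{4}$$

**Proof:** The first sum equals $a^T\overline M_na-2b^TH_na+b^TM_nb$, whose minimum is $a^TL_na$. Allowing $b$ to depend on the block and on the sample can only decrease the minimum. □

We use two classical facts. The first is Anderson's inequality [1]: if $g$ is a centered Gaussian vector, $x$ is non-random, and $\phi$ is bounded and non-decreasing, then
$$E\phi(\|x+g\|^2)\ge E\phi(\|g\|^2).\tag{5}$$
The second concerns an $m\times m$ Wishart matrix $S$ with $k$ degrees of freedom and scale $R$ (see [17]). For $k\ge m+2$ and $k\ge m+4$ respectively,
$$E[S^{-1}]=\frac{R^{-1}}{k-m-1},\qquad E[S^{-1}RS^{-1}]=\frac{(k-1)R^{-1}}{(k-m)(k-m-1)(k-m-3)}.\tag{6}$$

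## 3 Minimax Deficiency

In this section we assume:

$(G)$ $\ \varepsilon_1,\varepsilon_2,\dots$ are independent $N(0,R)$ vectors, and the correlation matrix $R$ is unknown.

Our benchmark is the whole-sample function $f_n(\beta)=\sum_{i\le n}Z_i(\beta)^T\mathcal R_n^*(\beta)^{-1}\varepsilon_i(\beta)$. It is not in $\mathcal H_n$, but under $(G)$ it is unbiased by symmetry. The following analogue of the formulas in [12] and [13] is proved in Appendix A.

**Proposition 3.1** *If $n\ge m+2$, then $\mathcal E[f_n]=\frac{n-m-1}{n}\overline M_n$. Thus $\mathrm{def}(f_n,R)=m+1$ for every design and every $R$.*

We define the damped version of (1) by
$$g_n^\circ=\sum_{k=m+4}^{n-1}\frac{(k-m)(k-m-3)}{k(k-1)}\,Z_{k+1}^T(\mathcal R_k^*)^{-1}\varepsilon_{k+1}.$$
For $m>p$, let $d=m-p$. Let $\kappa=1$ if $p=1$, and $\kappa=1-3(p/d)^{1/3}$ if $p\ge2$.

**Theorem 3.2** *Suppose that $(G)$ holds.*

*(a) For every $R$,*
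$$\mathrm{def}(g_n^\circ,R)\le\sum_{i=1}^nh_i(R)\min\Big(1,\frac{m+4}{i}\Big).$$

*(b) Suppose that $m>p$ and $d(d-1)\ge2p$. For every feasible $q_n\in\mathcal H_n$ and every $\epsilon>0$, there is a positive definite correlation matrix $R$ such that*
$$\mathrm{def}(q_n,R)\ge\kappa\sum_{i=1}^nh_i(R)\min\Big(1,\frac{m-p}{i}\Big)-\epsilon.$$

The leverages disappear when the individuals are listed in random order. For each ordering $\pi$, let $q_n^\pi$ be any feasible function for the reordered sample, and put
$$\mathrm{def}_n^*=\inf_{(q_n^\pi)_\pi}\ \sup_R\ \frac1{n!}\sum_\pi\mathrm{def}(q_n^\pi,R).$$

**Corollary 3.3** *Under the conditions of Theorem 3.2(b), for every design,*
$$\kappa\sum_{i=1}^n\min\Big(1,\frac{m-p}i\Big)\le\mathrm{def}_n^*\le\sum_{i=1}^n\min\Big(1,\frac{m+4}i\Big).\tag{7}$$
*If $p/m\to0$, then uniformly over $n\ge m$ and over designs,*
$$\mathrm{def}_n^*=(1+o(1))\,m\{1+\log(n/m)\}.$$
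*If in addition $m/n\to\gamma\in(0,1]$, the minimax efficiency tends to $1-\gamma+\gamma\log\gamma$, whereas the efficiency of $f_n$ tends to $1-\gamma$.*

**Remark 3.4** If $Z_i=Z$ for all $i$, then $h_i=1$ and (7) holds without averaging over orderings. If also $p=1$ and $m\ge3$, the lower bound is exact to within two individuals, for every $n$.

Indeed, let $k\ge d+2$, $W=(\mathcal R_k^*)^{-1}$ and $D=(Z^TWZ)^{-1}Z^TW$. Then $DZ=1$, and by [12],
$$E[DRD^T]=\frac{k-1}{k-d-1}(Z^TR^{-1}Z)^{-1}.$$
Take $C_{k+1}=\frac{k-d-1}{k-1}D$ for these $k$, and $C_{k+1}=0$ for smaller $k$. By (3), individual $i\ge d+3$ contributes $d/(i-2)$ to the deficiency, and each earlier one contributes $1$. The total is at most $2+\sum_{i\le n}\min(1,d/i)$.

The proof of the lower bound rests on three lemmas, proved in Appendices B–D. The first supplies a singular correlation matrix $GG^T$ near which the unit diagonal is of no help to the statistician.

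**Lemma 3.5** *If $m>p$ and $d(d-1)\ge2p$, there is an $m\times d$ matrix $G$ of rank $d$, with rows $g_j^T$, such that:*

*(i) $\|g_j\|=1$ for all $j$;*

*(ii) the matrices $g_jg_j^T$, $j\le m$, are linearly independent;*

*(iii) $\Omega=\sum_{i\le n}Z_i^TNN^TZ_i$ is non-singular, where the columns of the $m\times p$ matrix $N$ form an orthonormal basis of $\mathrm{col}(G)^\perp$.*

The other two concern a regression experiment. Let $\xi_l\in\mathbb R^d$ and $\zeta_l\in\mathbb R^p$, $l\ge1$, be independent standard Gaussian vectors. For a $d\times p$ matrix $B$, the observations are
$$w_l=K_B\binom{\xi_l}{\zeta_l},\qquad K_B=\begin{pmatrix}I&0\\B^T&I\end{pmatrix}.\tag{8}$$
Put $S_i=\sum_{l\le i}\xi_l\xi_l^T$ and, for $\rho>0$,
$$\ell_i(\rho)=\frac1iE\,\mathrm{tr}[S_i(S_i+\rho I)^{-1}]-\frac{p-1}\rho.$$

**Lemma 3.6** *Let $B$ have independent $N(0,1/\tau)$ entries, independent of the $\xi_l$ and $\zeta_l$. Let $V\subset\mathbb R^m$ be a subspace of dimension at most $p$ which is a measurable function of $w_1,\dots,w_{i-1}$. For every $a\in\mathbb R^p$,*
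$$E\,\mathrm{dist}^2\big((0,a),K_B^TV\big)\ge\|a\|^2\sup_{\rho\ge\tau}\ell_i(\rho).$$

**Lemma 3.7** *For every $i\ge1$, $\ \sup_{\rho>0}\ell_i(\rho)\ge\kappa\min(1,d/i)$.*

**Proof of Theorem 3.2:** (a) Let $k\ge m+4$ and $W_k=(\mathcal R_k^*)^{-1}$. By (6), $E[W_k]=\alpha_kR^{-1}$ and $E[W_kRW_k]=\omega_kR^{-1}$, where
$$\alpha_k=\frac k{k-m-1},\qquad\omega_k=\frac{k^2(k-1)}{(k-m)(k-m-1)(k-m-3)}.$$
The damping factor is $\alpha_k/\omega_k$. Hence (3) gives
$$H_n=M_n=\mathcal E[g_n^\circ]=\sum_{k=m+4}^{n-1}\frac{\alpha_k^2}{\omega_k}Z_{k+1}^TR^{-1}Z_{k+1}.$$
Each individual $i\le m+4$ contributes $h_i$ to the deficiency. Individual $i=k+1>m+4$ contributes $h_i$ times
$$1-\frac{\alpha_k^2}{\omega_k}=1-\frac{(k-m)(k-m-3)}{(k-1)(k-m-1)}\le\frac{m+2}{i-2}\le\frac{m+4}i.$$

(b) *Step 1: a family of correlation matrices.* Take $G,N,\Omega$ from Lemma 3.5, and fix a $d\times p$ matrix $B$. For $\sigma>0$ and a symmetric $d\times d$ matrix $T$, put
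$$Q_\sigma=[\,G,\ \sigma N\,],\qquad K_{T,B}=\begin{pmatrix}T&0\\B^T&I\end{pmatrix},\qquad F=Q_\sigma K_{T,B}.$$
At $(\sigma,T)=(0,I)$, the diagonal entries of $FF^T$ equal $1$. Their derivative in $T$ at this point is the map $T'\mapsto(2g_j^TT'g_j)_{j\le m}$, which is onto $\mathbb R^m$ by (ii). By the implicit function theorem, for small $\sigma$ we can choose $T=T(\sigma,B)$, tending to $I$ as $\sigma\to0$, so that $R_{\sigma,B}=FF^T$ has unit diagonal. This matrix is positive definite because $F$ is invertible.

The last $p$ rows of $Q_\sigma^{-1}$ are $\sigma^{-1}N^T$, and the other rows do not depend on $\sigma$. Therefore, as $\sigma\to0$,
$$\sigma F^{-1}Z_i\to\binom0{N^TZ_i},\qquad\sigma^2\overline M_n\to\Omega.$$
Let $a_{i1},\dots,a_{ip}$ be the columns of $N^TZ_i\Omega^{-1/2}$. The columns of $F^{-1}Z_i\overline M_n^{-1/2}$ converge to the vectors $(0,a_{il})$, and
$$h_i(R_{\sigma,B})\to h_i^0:=\frac np\sum_{l=1}^p\|a_{il}\|^2.\tag{9}$$
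These limits do not depend on $B$.

*Step 2: reduction to the experiment (8).* Put $w_l=Q_\sigma^{-1}\varepsilon_l$ and $V_i^\sigma=Q_\sigma^T\mathrm{col}(C_i^T)$. Since $q_n$ is feasible, $V_i^\sigma$ is a function of $w_1,\dots,w_{i-1}$ which does not depend on $B$. Its dimension is at most $p$, and $\mathrm{col}(F^TC_i^T)=K_{T,B}^TV_i^\sigma$. For all $\sigma>0$ and all $B$, define
$$\varphi_\sigma(B)=\frac np\sum_{i=1}^n\sum_{l=1}^pE_B\,\mathrm{dist}^2\big((0,a_{il}),K_B^TV_i^\sigma\big)\in[0,n],$$
where $E_B$ refers to the law (8) for the $w_l$.

Under $R_{\sigma,B}$, the $w_l$ are independent $N(0,K_{T,B}K_{T,B}^T)$ vectors. As $\sigma\to0$, the law of $(w_1,\dots,w_n)$ converges in total variation to that given by (8). Moreover, the orthogonal projections onto $K_{T,B}^TV$ and $K_B^TV$ differ by $o(1)$, uniformly over subspaces $V$.

Now apply (4) with single individuals as blocks, and sum over the columns $a$ of $\overline M_n^{-1/2}$. For each fixed $B$, we obtain
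$$\mathrm{def}(q_n,R_{\sigma,B})\ge\varphi_\sigma(B)-o(1),\qquad\sigma\to0.\tag{10}$$

*Step 3: averaging over $B$.* Let $u_i=\kappa\min(1,d/i)$ and
$$s=\sup_R\Big\{\mathrm{def}(q_n,R)-\sum_ih_i(R)u_i\Big\}.$$
By (9) and (10), $\limsup_{\sigma\to0}\varphi_\sigma(B)\le s+\sum_ih_i^0u_i$ for every $B$. Integrate with respect to the prior of Lemma 3.6. That lemma and Fatou's lemma, applied to $n-\varphi_\sigma$, give
$$\sum_ih_i^0\sup_{\rho\ge\tau}\ell_i(\rho)\le s+\sum_ih_i^0u_i.$$
Letting $\tau\to0$ and using Lemma 3.7, we get $s\ge0$. □

**Proof of Corollary 3.3:** The average over orderings of the leverage in position $i$ equals $1$, so the upper bound follows from Theorem 3.2(a).

The family $R_{\sigma,B}$ does not depend on the ordering. We may therefore average (10) and the bound of Lemma 3.6 over $\pi$ before carrying out Step 3. This replaces each $h_i^0$ by $1$ and gives the lower bound.

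If $p/m\to0$, then $m\to\infty$ and $\kappa\to1$. Both sides of (7) are then $(1+o(1))\sum_{i\le n}\min(1,m/i)$, and this sum is $m\{1+\log(n/m)\}+O(1)$. □

## 4 The Exact Constant for a Fixed Number of Occasions

The least favourable matrices of Section 3 are nearly singular. We now show that the logarithmic loss also occurs at typical correlation matrices, and we find its coefficient.

Let $m$ and $p$ be fixed. Let $\{P_\theta\}$ be a measurable family of laws, indexed by an open set $\Theta\subset\mathbb R^s$, under which (2) holds with a continuously differentiable $R=R(\theta)$. We impose one condition on the design:

$(D)$ $\ J(W)=\lim_nn^{-1}\sum_{i\le n}Z_i^TWZ_i$ exists for every $m\times m$ matrix $W$, and $J(I)$ is positive definite.

We also assume that there are positive definite matrices $\mathcal I(\theta)$ such that the following hold for every closed cube $\mathcal K\subset\Theta$.

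$(P_1)$ There are $\mathcal F_k$-measurable estimators $\hat\theta_k$ with $\sup_k\sup_{\theta\in\mathcal K}\sqrt k\,E_\theta\|\hat\theta_k-\theta\|<\infty$.

$(P_2)$ Give the parameter $\vartheta$ the uniform prior on $\mathcal K$. For each interior point $\theta$, the posterior law of $\sqrt k(\vartheta-\theta)$ given $\mathcal F_k$ is at total variation distance $o_{P_\theta}(1)$ from $N(\Delta_k,\mathcal I(\theta)^{-1})$, for some $\Delta_k=O_{P_\theta}(1)$.

**Remark 4.1** Suppose that the $\varepsilon_i$ are i.i.d., from a family which is differentiable in quadratic mean with non-singular Fisher information $\mathcal I(\theta)$. Then $(P_2)$ follows from $(P_1)$ by the Bernstein–von Mises theorem (Theorem 10.1 of [16]). The uniformly consistent tests required there are supplied by $(P_1)$.

Write $J_0=J(R^{-1})$. For a square integrable random symmetric matrix $U$, put $\tilde U=R^{-1}UR^{-1}$ and
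$$\Gamma_0(U)=E\,J(\tilde UR\tilde U),\qquad\Gamma(U)=\Gamma_0(U)-E[J(\tilde U)J_0^{-1}J(\tilde U)].$$
Expanding the product below shows that
$$\Gamma(U)=\lim_n\frac1n\sum_{i=1}^nE[\Psi(Z_i)R\Psi(Z_i)^T]\ge0,\quad\text{where }\ \Psi(Z)=Z^T\tilde U-J(\tilde U)J_0^{-1}Z^TR^{-1}.\tag{11}$$
Finally, let $U_\theta=\sum_l\eta_l\,\partial R(\theta)/\partial\theta_l$, where $\eta\sim N(0,\mathcal I(\theta)^{-1})$. This is the limiting error of an efficient estimator of $R$.

**Theorem 4.2** *Assume $(D)$, $(P_1)$ and $(P_2)$. Let $q_n\in\mathcal H_n$ be feasible, with weights $C_i$ not depending on $n$. For Lebesgue-almost every $\theta$, and every positive definite $p\times p$ matrix $\Sigma$,*
$$\liminf_{n\to\infty}\frac{\mathrm{tr}[\Sigma L_n(\theta)]}{\log n}\ge\mathrm{tr}[\Sigma\,\Gamma(U_\theta)].$$
*In particular,*
$$\liminf_{n\to\infty}\frac{\mathrm{def}(q_n,R(\theta))}{\log n}\ge c(\theta):=\frac1p\mathrm{tr}[J_0^{-1}\Gamma(U_\theta)].$$
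*If the weights depend on $n$, both statements hold with $\limsup$ in place of $\liminf$.*

**Theorem 4.3** *Assume $(D)$ and fix $\theta$. Let $\mathcal R_0=I$, and let $\mathcal R_k$ be $\mathcal F_k$-measurable and positive definite. Suppose that $\sqrt k(\mathcal R_k-R)\to U$ in distribution, and that*
$$\sup_{k\ge1}E\big[\|\sqrt k(\mathcal R_k-R)\|^8+\|\mathcal R_k^{-1}\|^8\big]<\infty.\tag{12}$$

*(a) For $q_n=\sum_{i\le n}Z_i^T\mathcal R_{i-1}^{-1}\varepsilon_i$, we have $L_n/\log n\to\Gamma_0(U)$.*

*(b) For the normalized function*
$$q_n=\sum_{i=1}^nJ(\mathcal R_{i-1}^{-1})^{-1}Z_i^T\mathcal R_{i-1}^{-1}\varepsilon_i,\tag{13}$$
*we have $L_n/\log n\to\Gamma(U)$. Thus (13) attains the bound of Theorem 4.2 whenever $U$ has the law of $U_\theta$.*

**Remark 4.4** Part of the error in an estimated weight only multiplies the estimating function by a $p\times p$ matrix. With a single weight matrix, this factor cancels from the equation. In (1) it changes with $i$ and does not cancel. The normalization in (13) removes it.

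**Example 4.5** Assume $(G)$ and $(D)$, and let $\theta$ list the entries of $R$ above the diagonal. Remark 4.1 applies, with $\hat\theta_k$ read from $\mathcal R_k^*$.

Let $U_0$ be the limit in law of $\sqrt k(\mathcal R_k^*-R)$. It is a standard Gaussian vector for the Fisher inner product $\frac12\mathrm{tr}(R^{-1}AR^{-1}A')$ on symmetric matrices. For symmetric $A$,
$$E[U_0AU_0]=RAR+\mathrm{tr}(AR)R.\tag{14}$$
The matrix $U_\theta$ is distributed as the orthogonal projection of $U_0$ onto the matrices with zero diagonal. The orthogonal complement consists of the matrices $R\Lambda R$ with $\Lambda$ diagonal. Writing $\circ$ for the entrywise product, we may therefore take
$$U_0=U_\theta+R\Lambda R,\qquad\Lambda=\mathrm{diag}\{(R\circ R)^{-1}\mathrm{diag}\,U_0\}.$$
The two summands are independent, and the diagonal of $\Lambda$ has covariance $2(R\circ R)^{-1}$. Note that $\Gamma_0$ and $\Gamma$ are additive over independent centered summands.

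1. *The function (1) is not optimal.* Replace $\mathcal R_k^*$ by $I$ for $k<m+16$. The diagonal entries of a standard inverse Wishart matrix are reciprocals of $\chi^2_{k-m+1}$ variables, so (12) holds. By (14), $\Gamma_0(U_0)=(m+1)J_0$, and hence
$$\mathrm{def}(g_n^*,R)\sim(m+1)\log n.$$
The coefficient of $R$ in the orthogonal decomposition of $U_0$ has variance $2/m$. This component contributes $2J_0/m$ to $\Gamma_0$ and nothing to $\Gamma$. Thus $c(\theta)\le m+1-2/m$ for every design and every $R$.

2. *An optimal function.* Let $\psi(x)=1-x/(1+x^2)$. With $S=\mathcal R_k^*$, put
$$\Lambda_k=\mathrm{diag}\{(S\circ S)^{-1}\mathrm{diag}(S-I)\},\qquad\mathcal R_k=S^{1/2}\psi(S^{1/2}\Lambda_kS^{1/2})S^{1/2}.$$
Then $\mathcal R_k\ge S/2$ and $\|\mathcal R_k-S\|\le C\|S\|^2\|S^{-1}\|^2\|S-R\|$. So (12) holds if we use $\mathcal R_k=I$ for $k$ below a sufficiently large $k_0(m)$. Since $\psi(x)=1-x+O(x^3)$, the limit $U$ is $U_\theta$. The function (13) therefore attains $c(\theta)$ at every $R$.

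3. *The constant is positive almost everywhere if $m\ge p+3$.* At $R=I$, let $\Pi_i$ be the projection onto $\mathrm{col}(Z_i)^\perp$. With $U=U_\theta$, (11) and (14) give
$$E[\Psi(Z_i)\Psi(Z_i)^T]\ge Z_i^TE[U_\theta\Pi_iU_\theta]Z_i\ge(m-p-2)Z_i^TZ_i.$$
Hence $c\ge m-p-2$ at $R=I$. As $c$ is a rational function of $\theta$, it vanishes only on a null set.

4. *Equal covariates.* If $Z_i=Z$ and $P=ZJ_0^{-1}Z^T$, then $\mathrm{tr}[J_0^{-1}\Gamma(U)]=E\,\mathrm{tr}[P\tilde U(R-P)\tilde U]$. Subtracting the value at $R\Lambda R$ from the value at $U_0$ gives
$$c(\theta)=m-p-\frac2p\,\mathrm{tr}\big[(R\circ R)^{-1}\{P\circ(R-P)\}\big].$$
For a common mean, this is $(m-1)(m-2)/m$ at $R=I$. With four occasions, (13) then loses about $1.5\log n$ individuals, and (1) about $5\log n$.

To prove Theorem 4.2, we use (4) with long blocks. Fix $r>1$, and let $n_j=\lfloor r^j\rfloor$ and $I_j=\{n_{j-1}+1,\dots,n_j\}$. We ignore the finitely many empty blocks. Stack the $Z_i$, $i\in I_j$, into an $m|I_j|\times p$ matrix $\mathbf Z_j$, on which $m\times m$ matrices act block by block. For a subspace $V$ of $\mathbb R^{m|I_j|}$, let
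$$\delta_j(\theta,V)=\min_{Y:\ \mathrm{col}(Y)\subset V}\big\|R(\theta)^{-1/2}\mathbf Z_j-R(\theta)^{1/2}Y\big\|.$$
On a cube $\mathcal K$, the minimizer satisfies $\|Y\|\le C\|\mathbf Z_j\|\le C\sqrt{n_j}$. Using the minimizer for one parameter value at another, we get, uniformly in $V$,
$$|\delta_j(\theta,V)-\delta_j(\theta',V)|\le C\sqrt{n_j}\,\|\theta-\theta'\|,\qquad\theta,\theta'\in\mathcal K.\tag{15}$$
For $t>0$, put
$$b(\theta,r,t)=E\min\Big\{t,\ (1-r^{-1})\,\mathrm{tr}\big[J(\tilde U_\theta R\tilde U_\theta)-J(\tilde U_\theta)J_0^{-1}J(\tilde U_\theta)\big]\Big\}.$$
The next lemma is proved in Appendix E.

**Lemma 4.6** *Let $\theta$ be interior to $\mathcal K$ and let $\eta\sim N(0,\mathcal I(\theta)^{-1})$. For any non-random subspaces $V_j$ of dimension at most $p$, and any bounded sequence $v_j\in\mathbb R^s$,*
$$\liminf_jE\min\big\{t,\ \delta_j\big(\theta+n_j^{-1/2}(v_j+\eta),V_j\big)^2\big\}\ge b(\theta,r,t),$$
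*where the integrand is taken to be zero when the parameter leaves $\mathcal K$.*

**Proof of Theorem 4.2:** Since $L_n\ge0$, it is enough to treat a countable dense set of matrices $\Sigma$. Replacing $Z_i$ by $Z_i\Sigma^{1/2}$, we may take $\Sigma=I$. Fix $\mathcal K$, $r$ and $t$.

Let $V_j$ be the column space of the matrix obtained by stacking the $C_i^T$, $i\in I_j$. It is $\mathcal F_{n_j}$-measurable and has dimension at most $p$. Let $\nu(n)=\max\{j:n_j\le n\}$, so that $\nu(n)\sim\log n/\log r$. By (4),
$$\mathrm{tr}\,L_n(\theta)\ge\sum_{j\le\nu(n)}E_\theta\chi_j(\theta),\qquad\chi_j(\theta):=\min\{t,\delta_j(\theta,V_j)^2\}.\tag{16}$$

Let $\vartheta$ be uniform on $\mathcal K$, and let $\mathbb E$ refer to the joint law of $\vartheta$ and the data. Put
$$\bar\chi_j=\mathbb E[\chi_j(\vartheta)\mid\mathcal F_{n_j}],\qquad D_j=\chi_j(\vartheta)-\bar\chi_j.$$
Lemma 4.6 applies to arbitrary sequences, so its bound is uniform over subspaces and over shifts in a bounded set. Together with $(P_2)$, this gives
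$$\liminf_jE_\theta\bar\chi_j\ge b(\theta,r,t)\quad\text{for every interior point }\theta.\tag{17}$$

We next show that the $D_j$ average to zero. By projection, we may assume that $\hat\theta_k\in\mathcal K$. For $j<l$, the variable $\chi_j(\hat\theta_{n_l})-\bar\chi_j$ is $\mathcal F_{n_l}$-measurable, and hence orthogonal to $D_l$. By (15) and $(P_1)$,
$$|\mathbb E[D_jD_l]|\le t\,\mathbb E|\chi_j(\vartheta)-\chi_j(\hat\theta_{n_l})|\le C\sqrt{n_j/n_l}\le Cr^{-(l-j)/2}.$$
Consequently,
$$\mathbb E\Big(\frac1\nu\sum_{j\le\nu}D_j\Big)^2\le\frac C\nu,\tag{18}$$
with $C$ independent of the weights. The averages thus tend to zero almost surely along the squares $\nu=k^2$. As $|D_j|\le t$, they do so along all integers.

By Fubini's theorem and bounded convergence, for almost every $\theta\in\mathcal K$,
$$\frac1\nu\sum_{j\le\nu}\{E_\theta\chi_j(\theta)-E_\theta\bar\chi_j\}\to0.$$
Combining this with (16) and (17), we obtain
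$$\liminf_n\frac{\mathrm{tr}\,L_n(\theta)}{\log n}\ge\frac{b(\theta,r,t)}{\log r}.$$
Let $t\to\infty$ and then $r\downarrow1$ along countable sequences. The right side tends to $\mathrm{tr}\,\Gamma(U_\theta)$. Countably many cubes cover $\Theta$, which proves the first assertion. The second follows on taking $\Sigma=J_0^{-1}$, since $\overline M_n/n\to J_0$.

If the weights depend on $n$, then (17) and (18) hold uniformly in $n$. Along $n=2^{k^2}$, the bounds $C/\nu(n)$ are summable, and the same argument applies on this subsequence. □

**Proof of Theorem 4.3:** In case (b), multiply $q_n$ by the non-random matrix $J_0$, which does not change its information. Let $W_k=\mathcal R_k^{-1}$ and $Y_k=R^{-1}-W_k=R^{-1}(\mathcal R_k-R)W_k$. The weights have the form $C_{k+1}=Z_{k+1}^TR^{-1}-\Psi_k(Z_{k+1})$, where in cases (a) and (b) respectively,
$$\Psi_k(Z)=Z^TY_k,\qquad\Psi_k(Z)=J_0J(W_k)^{-1}\{Z^TY_k-J(Y_k)J_0^{-1}Z^TR^{-1}\}.$$
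We have $\|J(W_k)^{-1}\|\le C\|\mathcal R_k\|$. By (12) and Hölder's inequality, the random linear maps $\sqrt k\,\Psi_k$ are bounded in $L^{8/3}$. They converge in distribution to $Z\mapsto Z^T\tilde U$ in case (a), and to the map $\Psi$ of (11) in case (b). Their second moments therefore converge.

Using $(D)$ and summation by parts, we find that
$$Q_n:=\sum_{i\le n}E[\Psi_{i-1}(Z_i)R\Psi_{i-1}(Z_i)^T]$$
satisfies $Q_n/\log n\to\Gamma_0(U)$ in case (a), and $Q_n/\log n\to\Gamma(U)$ in case (b). Similarly, $B_n:=-\sum_{i\le n}E[\Psi_{i-1}(Z_i)]Z_i=O(\sqrt n)$.

By (3), $M_n=\overline M_n+B_n+B_n^T+Q_n$ and $H_n=M_n-(B_n+Q_n)^T$. It follows that
$$L_n=Q_n-(B_n+Q_n)M_n^{-1}(B_n+Q_n)^T=Q_n+O(1),$$
because $M_n/n\to J_0$. □

## A Proof of Proposition 3.1

Let $Y$ and $D_a$ be the $n\times m$ matrices with rows $(R^{-1/2}\varepsilon_i)^T$ and $(R^{-1/2}Z_ia)^T$. The entries of $Y$ are independent standard Gaussian variables. Put $S=Y^TY$ and $\Phi(Y)=YS^{-1}$. In the Frobenius inner product,
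$$a^Tf_n=n\langle D_a,\Phi(Y)\rangle,\qquad\langle D_a,D_b\rangle=a^T\overline M_nb.$$
We have $\|\Phi(Y)\|^2=\mathrm{tr}\,S^{-1}$. The derivative of $\Phi$ is
$$\Phi'(Y)D=(I-YS^{-1}Y^T)DS^{-1}-\Phi(Y)D^T\Phi(Y),$$
and its trace, as an operator, is $(n-m-1)\,\mathrm{tr}\,S^{-1}$.

The operators $E\Phi'(Y)$ and $\mathrm{Cov}\,\Phi(Y)$ commute with all left and right orthogonal transformations, so they are multiples of the identity. Taking traces and using (6), we find that the multiples are $1/n$ and $1/\{n(n-m-1)\}$. In particular,
$$\mathrm{Cov}(f_n)=\frac n{n-m-1}\overline M_n.$$

Now differentiate in $\beta$ in the direction $b$. The derivative of $D_a$ is non-random, and that of $Y$ is $-D_b$ plus a term linear in $Y$. Hence the derivative of $a^Tf_n$ is $-n\langle D_a,\Phi'(Y)D_b\rangle$ plus terms which are odd in $Y$.

The odd terms are integrable by Hölder's inequality, since $\|\Phi'(Y)\|\le C\,\mathrm{tr}\,S^{-1}$ and $\mathrm{tr}\,S^{-1}$ has all moments of order below $3/2$. They therefore have mean zero. Thus $-E[\partial f_n/\partial\beta^T]=\overline M_n$, and the result follows. □

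## B Proof of Lemma 3.5

Let the rows of $G_0$ be the coordinate vectors $e_1,\dots,e_d$ of $\mathbb R^d$, followed by $p$ distinct vectors of the form $(e_j+e_l)/\sqrt2$, $j<l$. There are enough such vectors because $d(d-1)\ge2p$. The matrix $G_0$ has rank $d$ and satisfies (i) and (ii).

Since $NN^T=I-G(G^TG)^{-1}G^T$, the determinant of $\Omega$ is a rational function of $G$. It is not identically zero. To see this, choose $p$ linearly independent rows among those of $Z_1,\dots,Z_n$. They involve at most $p$ occasions. If $\mathrm{col}(G)$ is spanned by $d$ coordinate vectors avoiding these occasions, then $\Omega$ is non-singular.

Hence there are matrices $G'$ arbitrarily close to $G_0$ which satisfy (iii). By (ii), the map sending a symmetric $T$ to the squared row lengths of $G_0T$ has a surjective derivative at $I$. The implicit function theorem gives $T$ close to $I$ such that $G=G'T$ has unit rows. This leaves the column space unchanged, and (ii) is an open condition. □

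## C Proof of Lemma 3.6

We may assume $\|a\|=1$. Put $z=Ba$ and $B'=B(I-aa^T)$. For $(u,v)\in V$,
$$\|K_B^T(u,v)-(0,a)\|^2=\|u+Bv\|^2+\|v-a\|^2\ge\|u'+cz\|^2+(c-1)^2,$$
where $u'=u+B'v$ and $c=a^Tv$. The pairs $(u',c)$ form a subspace $V'$ of dimension at most $p$.

The set $\mathcal A=\{x:(-x,1)\in V'\}$ is either empty or an affine space of dimension at most $p-1$. If it is empty, replace it by $\{0\}$. Let $t=\mathrm{dist}^2(z,\mathcal A)$ and $\phi(t)=t/(1+t)$.

If $c=0$, the right side above is at least $1$. If $c\ne0$, then $-u'/c\in\mathcal A$, and the right side is at least $c^2t+(c-1)^2\ge\phi(t)$. In all cases,
$$\mathrm{dist}^2\big((0,a),K_B^TV\big)\ge\phi(t).$$

Condition on $B'$ and $w_1,\dots,w_{i-1}$, which determine $\mathcal A$. The pair $(z,(a^T\zeta_l)_l)$ is independent of $B'$ and of the other components of the $\zeta_l$. The conditional law of $z$ is thus Gaussian with covariance $(S_{i-1}+\tau I)^{-1}$. For $\rho\ge\tau$, it is the law of a sum of two independent vectors, one of which is $g\sim N(0,(S_{i-1}+\rho I)^{-1})$.

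Let $\Pi$ be the projection onto the direction space of $\mathcal A$. We have $E\|\Pi g\|^2\le(p-1)/\rho$, and $\phi$ is increasing and $1$-Lipschitz. By (5),
$$E\phi(t)\ge E\phi(\|g\|^2-\|\Pi g\|^2)\ge E\phi(\|g\|^2)-\frac{p-1}\rho.$$
Finally, as in [11], the Sherman–Morrison formula and exchangeability give
$$E\phi(\|g\|^2)=E\phi\big(\xi_i^T(S_{i-1}+\rho I)^{-1}\xi_i\big)=E\big[\xi_i^T(S_i+\rho I)^{-1}\xi_i\big]=\frac1iE\,\mathrm{tr}[S_i(S_i+\rho I)^{-1}].\tag{19}$$
□

## D Proof of Lemma 3.7

If $p=1$, let $\rho\to0$ and note that $S_i$ has rank $\min(i,d)$.

Let $p\ge2$ and $x=(p/d)^{1/3}$. We may assume $x<1/3$, since $\ell_i(\rho)\to0$ as $\rho\to\infty$. By (19), $\ell_i(\rho)$ is non-increasing in $i$, so it suffices to consider $i\ge d$.

Take $\rho=x^2i$ and $u=\lceil xd\rceil+1$. The matrix $\rho\{(S_i+\rho I)^{-1}-(S_{i+u}+\rho I)^{-1}\}$ has rank at most $u$ and lies between $0$ and $I$. Also, $i+u-d-1\ge xi$. By (6),
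$$E\,\mathrm{tr}[\rho(S_i+\rho I)^{-1}]\le u+\frac{\rho d}{i+u-d-1}\le2xd+2.$$
Since $x^{-2}>2$ and $p=x^3d$, we conclude that
$$i\,\ell_i(\rho)\ge d-2xd-2-\frac{p-1}{x^2}\ge(1-3x)d.\qquad\square$$

## E Proof of Lemma 4.6

By passing to subsequences, we may assume that $\delta_j(\theta,V_j)$ either tends to infinity or is bounded. In the first case, (15) shows that the integrand tends to $t$, which suffices. We consider the second case.

Write $R=R(\theta)$. Let $\Pi_j$ and $\Pi_j^0$ be the orthogonal projections onto $R^{1/2}V_j$ and $\mathrm{col}(R^{-1/2}\mathbf Z_j)$. By $(D)$, for every $W$,
$$n_j^{-1}\mathbf Z_j^TW\mathbf Z_j\to(1-r^{-1})J(W).\tag{20}$$
Thus the $p$ singular values of $R^{-1/2}\mathbf Z_j$ are of order $\sqrt{n_j}$, while $(I-\Pi_j)R^{-1/2}\mathbf Z_j$ is bounded. As $\dim V_j\le p$, it follows that
$$\|\Pi_j-\Pi_j^0\|^2\le2\|(I-\Pi_j)\Pi_j^0\|^2\to0.$$

For $u\in\mathbb R^s$, put
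$$\tilde U(u)=R^{-1}\Big(\sum_lu_l\frac{\partial R}{\partial\theta_l}\Big)R^{-1},\qquad T_ju=n_j^{-1/2}(I-\Pi_j^0)R^{1/2}\tilde U(u)\mathbf Z_j.$$
The norms defined by $R(\theta+n_j^{-1/2}u)$ and $R$ differ by a factor $1+o(1)$. Expanding $R(\theta+n_j^{-1/2}u)^{-1}$ to first order, we obtain, uniformly for bounded $u$,
$$\delta_j(\theta+n_j^{-1/2}u,V_j)=\big\|(I-\Pi_j)R^{-1/2}\mathbf Z_j-T_ju\big\|+o(1).$$
Take $u=v_j+\eta$ and apply (5) to the centered Gaussian vector $T_j\eta$. The lower limit in the lemma is at least $\liminf_jE\min\{t,\|T_j\eta\|^2\}$. By (20), with $\tilde U=\tilde U(\eta)$,
$$\|T_j\eta\|^2\to(1-r^{-1})\,\mathrm{tr}[J(\tilde UR\tilde U)-J(\tilde U)J_0^{-1}J(\tilde U)].$$
Bounded convergence completes the proof. □
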